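# A nested contraction-proximal point algorithm and the sharp relative error tolerance of span methods in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large the relative errors of a proximal method for an m-accretive operator with a zero may be, when the steps are bounded and the error vectors are not observed. Let the moduli of smoothness and convexity of the space have power types $p$ and $q$, and put $\gamma=1/p-1/q$. A nested form of the contraction-proximal point algorithm converges in norm, with residual $O(n^{-\alpha})$ for any prescribed $\alpha<1$, if the tolerances tend to zero and are at most a small multiple of $(\log n)^{-\gamma}$. For $\gamma>0$ this order is optimal over the class of spaces, among methods that stay in the affine hull of their data. In one space of the class, no such method converges for all operators under a constant tolerance $\eta>0$, and the best guaranteed residual is $\exp(-\Theta(\eta^{-1/\gamma}))$ as $\eta\to0$. The residual estimates hold with $\gamma=1$ in every Banach space, and this value is optimal in $\ell_\infty$. For $\gamma=0$, a small constant tolerance still permits norm convergence.

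**MSC:** 47H06; 47J25; 65J15; 46B20

**Keywords:** accretive operator; proximal point algorithm; relative error; martingale type and cotype

## 1 Introduction

Let $X$ be a real Banach space and let $A:X\rightrightarrows X$ be m-accretive, which in a Hilbert space means maximal monotone. We seek a point of

$$S=\{x:0\in Ax\},$$

and assume throughout that $S\neq\emptyset$. Write $J_c=(I+cA)^{-1}$. The proximal point algorithm (PPA) and its variants are built from inexact evaluations of $J_c$. A *call* at a point $y$, with step $c$ and tolerance $\eta\in(0,1)$, returns a point $\tilde x$ such that

$$\tilde x=J_c(y+e),\qquad \|e\|\le\eta\|\tilde x-y\|. \tag{1}$$

In Hilbert spaces, Rockafellar [1] required the tolerances to satisfy $\sum\eta_n<\infty$, and Han and He [2] weakened this to $\sum\eta_n^2<\infty$.

The PPA may converge only weakly [3]. To obtain norm convergence, Kamimura and Takahashi [4] and Xu [5] introduced the contraction-proximal point algorithm (CPPA)

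$$x_{n+1}=\lambda_nu+(1-\lambda_n)J_{c_n}(x_n+e_n).$$

Ceng, Wu and Yao [6] treated it under (1) with $c_n\to\infty$. Tian and Wang [7] proved its norm convergence in Hilbert spaces under the conditions

(i) $c_n\ge c>0$;

(ii) $\lambda_n\to0$, $\sum\lambda_n=\infty$;

(iii) $\sum\eta_n^2<\infty$ or $\eta_n^2/\lambda_n\to0$.

This leads to the question of how much accuracy the problem itself demands. With bounded steps, must the tolerances tend to zero, and how fast must they do so if the method is to be efficient?

If $e$ is known, the hybrid methods of Solodov and Svaiter [8] allow a constant tolerance in Hilbert spaces. We consider methods which, like the CPPA, receive only $\tilde x$. For relative errors in the values of a strongly monotone Lipschitz operator with condition number $\kappa$, Vasin et al. [9] showed that the extragradient method tolerates $\eta$ of order $\kappa^{-1/2}$ in Euclidean spaces. Lower bounds for gradient methods with relative errors are studied in [10]. In general normed spaces, Lee [11] showed that the dual Halpern iteration amplifies uniformly bounded *absolute* errors by at most a logarithmic factor.

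To state our answer, we say that $X$ is of *class* $(p,q)$, where $1<p\le2\le q<\infty$, if its modulus of smoothness has power type $p$ and its modulus of convexity has power type $q$. Every Banach space is said to be of class $(1,\infty)$. No other pairs are considered. Put

$$\gamma=\frac1p-\frac1q .$$

Thus $\gamma=0$ for Hilbert spaces and $\gamma=|1/2-1/r|$ for $L^r$, $1<r<\infty$.

A *span method* starts from a point $u$, and makes each call and each output in the affine hull of $u$ and the earlier answers. Its coefficients may be chosen by any rule. The PPA, the CPPA started at its anchor, and their relaxed, inertial, restarted and Anderson-type variants are span methods.

We show that the critical criterion for span methods with bounded steps is

$$\eta_n\asymp(\log n)^{-\gamma}.$$

In every space of class $(p,q)$, a small multiple of this tolerance gives residual $O(n^{-\alpha})$ for any prescribed $\alpha<1$. It also gives norm convergence if $p>1$ and $\eta_n\to0$ (Theorem 1). Even without errors, the worst-case order in Hilbert spaces is $1/n$ [12].

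Conversely, each class with $\gamma>0$ contains a space in which tolerances of larger order exclude every polynomial rate, and constant tolerances exclude convergence (Theorem 2 and Corollary 1). In uniformly convex spaces this obstruction disappears if the steps may tend to infinity, or if $\gamma=0$ and the tolerance is small (Theorem 3).

Nesting regularized problems is a known device [13, 14]. Our analysis rests on the observation that the residuals of the nested CPPA form a martingale on the recursion tree, to which Pisier's inequalities [15, 16] apply. The counterexample uses a Lipschitz retraction of a ball onto its sphere [17]. Its norm is an iterated $\ell_p$–$\ell_q$ norm of the kind studied by Qiu [18], and its triangular form recalls the counterexamples to maximal regularity in [19].

Section 2 collects known facts and constructs the space and the mapping used in the lower bound. Section 3 analyses the algorithm and proves the theorems.

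## 2 Some lemmas

Fix $c>0$ and define the residual

$$\operatorname{res}(x)=\inf\{\|v\|:v\in cAx\}.$$

The resolvents are nonexpansive and defined on all of $X$. Hence $\|x-J_cx\|\le\operatorname{res}(x)$, and $\|u-J_tu\|\le2\operatorname{dist}(u,S)$ for all $t>0$. A call with step $c$ gives $\operatorname{res}(\tilde x)\le2\|\tilde x-y\|$.

We use accretivity in the following form [20]: if $v\in Ax$ and $v'\in Az$, then $\langle v-v',\xi\rangle\ge0$ for some subgradient $\xi$ of $\frac1p\|\cdot-z\|^p$ at $x$.

**Lemma 1** *Let $X$ be of class $(p,q)$ with $p>1$. There is a constant $C$ such that the following hold.*

(i) *The gradient $j$ of $\frac1p\|\cdot\|^p$ satisfies $\|j(x)-j(y)\|\le C\|x-y\|^{p-1}$.*

(ii) *Every $X$-valued martingale $f_0,\dots,f_m$, with differences $d_k=f_k-f_{k-1}$, satisfies*

$$\|f_m-f_0\|_{L^p}\le C\Big(\sum_k\|d_k\|_{L^p}^p\Big)^{1/p},\qquad \Big(\sum_k\|d_k\|_{L^p}^q\Big)^{1/q}\le C\|f_m\|_{L^p}.$$

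(iii) *For each $u$, the limit $Qu=\lim_{t\to\infty}J_tu$ exists in norm and lies in $S$.*

Part (i) is a standard form of $p$-uniform smoothness; see [21]. Part (ii) is due to Pisier [15], [16, Chapter 10]. Its second inequality follows from his estimate $\|(\sum\|d_k\|^q)^{1/q}\|_{L^p}\le C\|f_m\|_{L^p}$ and Minkowski's inequality. Part (iii) is Reich's theorem [22]. In a Hilbert space, $Q$ is the metric projection onto $S$.

Let $H=\ell_2$. By [17], there is a Lipschitz retraction of the closed unit ball of $H$ onto the unit sphere. Extending it by the identity gives the next lemma.

**Lemma 2** *There are $L\ge1$ and $L$-Lipschitz maps $\phi,\psi:H\to H$ such that $\phi+\psi=I$, $\|\psi(0)\|=1$, and $\|\phi(h)\|\ge1$, $\|\psi(h)\|\le2$ for all $h$.*

Let $X_{p,q}$ consist of the sequences $x=(a_k,b_k)_{k\ge1}$ with $a\in\ell_p(H)$ and $b\in\ell_q(H)$. If $q=\infty$, we take $b\in c_0(H)$. Writing $|\cdot|_r$ for the $\ell_r$-norm of a scalar vector, put $N_0=0$ and

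$$N_k(x)=\Big|\Big(\big|(N_{k-1}(x),\|a_k\|)\big|_p,\ \|b_k\|\Big)\Big|_q,\qquad \|x\|=\lim_kN_k(x).$$

This norm is nondecreasing in each $\|a_k\|$ and $\|b_k\|$, and

$$\|(a,0)\|=\|a\|_{\ell_p(H)},\qquad\|(0,b)\|=\|b\|_{\ell_q(H)}. \tag{2}$$

In particular, $X_{p,q}$ is a separable Banach space.

**Lemma 3** *The space $X_{p,q}$ is of class $(p,q)$.*

*Proof* We may assume $p>1$. It suffices to prove

$$\big(\|x\|^q+(p-1)^{q/2}\|y\|^q\big)^{1/q}\le\Big(\frac{\|x+y\|^p+\|x-y\|^p}{2}\Big)^{1/p},$$

$$\Big(\frac{\|x+y\|^q+\|x-y\|^q}{2}\Big)^{1/q}\le\big(\|x\|^p+(q-1)^{p/2}\|y\|^p\big)^{1/p}.$$

For real numbers, Bonami's two-point inequality [23] says that the $p$-mean of $|x\pm y|$ is at least $(x^2+(p-1)y^2)^{1/2}$, and that the $q$-mean is at most $(x^2+(q-1)y^2)^{1/2}$. Both inequalities therefore hold in $\mathbb R$.

Each inequality bounds an $\ell_q$-norm of two norms by an $\ell_p$-norm of two norms. By Minkowski's inequality on each side, it passes to $\ell_r$-sums whenever $p\le r\le q$. Each $N_k$ is built from $\mathbb R$ by such sums, with $r\in\{2,p,q\}$. Now let $k\to\infty$. □

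The next lemma gives a contraction that almost preserves a subspace, although that subspace is far from its fixed point.

**Lemma 4** *For each $m\ge1$ there are a $(1-2^{-m})$-contraction $T$ of $X_{p,q}$ with fixed point $z$, a closed subspace $V$, and an $L$-Lipschitz map $\tilde G:V\to V$ such that, with $G=I-T$,*

(i) $\|z\|\le2^m$ *and* $\operatorname{dist}(z,V)\ge2^{m-2}$;

(ii) $\|Gx\|\ge1$ *for all* $x\in V$;

(iii) $\|Gx-\tilde Gx\|\le4Lm^{-\gamma}\|\tilde Gx\|$ *for all* $x\in V$.

*For $(p,q)=(1,\infty)$, the same holds with $\ell_\infty$ in place of $X_{p,q}$.*

*Proof* Put $\delta_k=2^{1-k}$ and $M=2L$. Define

$$(Tx)_k=\big((1-\delta_k)a_k+\psi(\delta_kb_k/M),\ (1-\delta_k)b_k\big)\qquad(k\le m),$$

and $(Tx)_k=(1-2^{-m})(a_k,b_k)$ for $k>m$. We claim that

$$N_k(Tx-Tx')\le(1-\delta_{k+1})N_k(x-x')\qquad(0\le k\le m).$$

This is trivial for $k=0$. The map $b\mapsto\psi(\delta_kb/M)$ is $\delta_k/2$-Lipschitz. So if the claim holds for $k-1$, monotonicity of the norm and the triangle inequality give

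$$N_k(Tx-Tx')\le(1-\delta_k)N_k(x-x')+\frac{\delta_k}2\|b_k-b_k'\|\le\Big(1-\frac{\delta_k}2\Big)N_k(x-x').$$

This proves the claim. The factor $1-2^{-m}$ persists for $k>m$, so $T$ is a contraction as stated. Its fixed point has blocks $(2^{k-1}\psi(0),0)$ for $k\le m$ and zero blocks afterwards. Hence $\|z\|\le2^m$.

Let $V$ consist of the $x$ with $b_k=Ma_k$ for $k\le m$ and $a_k=b_k=0$ for $k>m$. For $x\in V$,

$$\|x-z\|\ge\max\{\|a_m-2^{m-1}\psi(0)\|,\ M\|a_m\|\}\ge2^{m-2},$$

which proves (i).

For $x\in V$ and $k\le m$ we have $(Gx)_k=(\phi(\delta_ka_k),M\delta_ka_k)$. Define

$$(\tilde Gx)_k=\big(\phi(\delta_ka_k),\ M\phi(\delta_ka_k)\big)\qquad(k\le m),$$

with zero blocks afterwards. Then $\tilde G$ maps $V$ into $V$ and is $L$-Lipschitz. By (2), both $\|Gx\|$ and $\|\tilde Gx\|$ are at least $m^{1/p}$. Their difference has blocks $(0,M\psi(\delta_ka_k))$ for $k\le m$, so its norm is at most $2Mm^{1/q}$. This proves (ii) and (iii).

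Finally, embed $X_{1,\infty}$ linearly and isometrically in $\ell_\infty$, and extend each coordinate of $T$ to $\ell_\infty$ with Lipschitz constant $1-2^{-m}$. The extension has the same fixed point, and (i)–(iii) are unchanged. □

## 3 Convergence analysis

Throughout this section $X$ is of class $(p,q)$ and $d=\operatorname{dist}(u,S)$. Fix an integer $K\ge36$ and set

$$\theta=K^{-4},\qquad\rho=\theta^{1/K},\qquad\lambda=\frac{1-\rho}{1-\theta}.$$

Then $\rho\ge1/2$ and $1/K\le\lambda\le5K^{-1}\ln K<1/2$. In Lemmas 5–7, $C$ denotes constants that depend only on $X,p,q,K$.

We define routines $\mathcal R_k(y,w)$ with *anchor* $y$ and *starting point* $w$. The routine $\mathcal R_0(y,w)$ returns the answer to one call at $(1-\theta)y+\theta w$ with step $c$. For $k\ge1$, the routine $\mathcal R_k(y,w)$ computes

$$x^0=w,\qquad x^i=\mathcal R_{k-1}\big(\lambda y+(1-\lambda)x^{i-1},\ x^{i-1}\big),\quad i=1,\dots,K, \tag{3}$$

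and returns $x^K$. Thus $\mathcal R_k$ makes $K$ steps of the CPPA with $\mathcal R_{k-1}$ in place of the resolvent. It uses $K^k$ calls and stores $O(k)$ vectors.

Fix one execution of $\mathcal R_m(u,w)$, $m\ge1$, with arbitrary errors. Its subroutines form a $K$-ary tree, with the root at level $m$ and the calls at level $0$. For the analysis only, descend the tree at random, choosing the $i$th child with probability

$$\pi_i=\lambda\rho^{K-i}.$$

These numbers sum to one. Let $y_k,w_k,x_k$ be the anchor, starting point and output of the node reached at level $k$, and let $\mathbb E_k$ be expectation conditional on that node. Let $e_0$ be the error of the call reached, and put

$$e_k=\mathbb E_ke_0,\qquad g_k=\lambda^k\big((1-\theta)y_k+\theta w_k-x_k\big).$$

Then $g_0+e_0\in cAx_0$, and criterion (1) reads $\|e_0\|\le\eta\|g_0\|$.

**Lemma 5** *Let $F:X\to\mathbb R$ be convex, and put $\Phi_k=(1-\theta)F(y_k)+\theta F(w_k)-F(x_k)$. Then*

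$$\Phi_{k-1}\le(1-\rho)F(y_k)+\rho F(w_{k-1})-F(x_{k-1}),\qquad \mathbb E_k\Phi_{k-1}\le\lambda\Phi_k.$$

*Moreover, $g_m,g_{m-1},\dots,g_0$ is a martingale.*

*Proof* We have $y_{k-1}=\lambda y_k+(1-\lambda)w_{k-1}$ and $(1-\theta)\lambda=1-\rho$, so the first inequality follows from convexity. The second follows by averaging, since

$$\sum_{i=1}^K\rho^{K-i}\big(\rho F(x^{i-1})-F(x^i)\big)=\theta F(x^0)-F(x^K).$$

Both are equalities for linear $F$, which gives $\mathbb E_kg_{k-1}=g_k$. □

We compare each node with the exact resolvent perturbed by the *mean* error below that node. For $1\le k\le m$, put $\mu_k=(1-\theta)\lambda^k$ and

$$z_k=J_{c/\mu_k}(y_k+e_k/\mu_k),\qquad\text{so that}\quad\mu_k(y_k-z_k)+e_k\in cAz_k.$$

Define $E=\|e_0\|_{L^p}$, $t_k=\lambda^k\|w_k-z_k\|_{L^p}$ and

$$s_k=\lambda^k\max\big\{\|x_k-z_k\|_{L^p},\ \|x_{k-1}-z_k\|_{L^p},\ \|w_{k-1}-z_k\|_{L^p}\big\}.$$

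Passing from $x_0$ to $z_l$ through $z_1,x_1,z_2,\dots$ gives

$$\|x_0-z_l\|_{L^p}\le2\lambda^{-l}\bar s_l,\qquad\text{where }\bar s_l=\sum_{k\le l}\lambda^{l-k}s_k. \tag{4}$$

Note that $|\bar s|_r\le2|s|_r$ for $1\le r\le\infty$.

**Lemma 6** *We have*

$$|s|_p\le C(t_m+m^\gamma E),\qquad|s|_\infty\le C(t_m+E),\qquad s_m\le\tfrac14t_m+CE.$$

*Proof* Step 1. Fix a node at level $k\ge1$ and let $F=\frac1p\|\cdot-z_k\|^p$. In its subtree, replace each anchor $y_l$ by

$$y_l'=y_l-\lambda^{k-l}(y_k-z_k),$$

and leave the starting points and outputs unchanged. The relation between the anchors in (3) is preserved, so Lemma 5 applies to the corresponding quantities $\Phi_l'$. Also $y_k'=z_k$.

At a leaf, the difference between $g_0+e_0\in cAx_0$ and $\mu_k(y_k-z_k)+e_k\in cAz_k$ is

$$(1-\theta)y_0'+\theta w_0-x_0+e_0-e_k.$$

By accretivity and convexity, there is $\xi\in\partial F(x_0)$ with

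$$0\le\Phi_0'+\langle e_0-e_k,\xi\rangle.$$

Put $h_k=\mathbb E_{k-1}\langle e_0-e_k,\xi\rangle$. Lemma 5 yields $0\le\lambda^{k-1}\Phi'_{k-1}+h_k$. Let $h_k^i$ be the value of $h_k$ at the $i$th child. Since $F(y_k')=0$, the first inequality of Lemma 5 gives

$$F(x^i)\le\rho F(x^{i-1})+\lambda^{1-k}|h_k^i|.$$

Multiply by $\pi_i$ and sum, using $\rho\pi_i=\pi_{i-1}$ with $\pi_0=\lambda\theta$. We obtain

$$\pi_iF(x^i)\le\lambda B\quad(0\le i\le K),\qquad B=\theta F(w_k)+\lambda^{-k}\mathbb E_k|h_k|.$$

Since $\pi_K=\lambda$ and $\lambda/\rho\le1$, each of $F(x_k)$, $\mathbb E_kF(x_{k-1})$ and $\mathbb E_kF(w_{k-1})$ is at most $KB$. Average over the nodes of level $k$ and use $(K\theta)^{1/p}\le K^{-3/2}$. This gives

$$s_k\le K^{-3/2}t_k+\nu_k,\qquad\text{where }\nu_k^p=pK\lambda^{k(p-1)}\mathbb E|h_k|. \tag{5}$$

Step 2. We estimate $\nu$. Suppose first that $p>1$, and put $\epsilon_l=\|e_{l-1}-e_l\|_{L^p}$. Here $\xi=j(x_0-z_k)$. The functional $j(z_l-z_k)$ is determined by the node at level $l$, and it vanishes for $l=k$. Since $\mathbb E_l(e_{l-1}-e_l)=0$, it follows that

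$$h_k=\sum_{l=1}^k\mathbb E_{k-1}\big\langle e_{l-1}-e_l,\ j(x_0-z_k)-j(z_l-z_k)\big\rangle.$$

By Lemma 1(i), Hölder's inequality and (4),

$$\nu_k^p\le C\sum_{l\le k}\lambda^{(k-l)(p-1)}\epsilon_l\,\bar s_l^{\,p-1}.$$

The geometric kernel is summable, so

$$|\nu|_r^p\le C|\epsilon|_r|s|_r^{p-1}\qquad(r=p,\infty). \tag{6}$$

Lemma 1(ii) and Hölder's inequality give

$$|\epsilon|_p\le m^\gamma|\epsilon|_q\le Cm^\gamma E,\qquad|\epsilon|_\infty\le2E. \tag{7}$$

If $p=1$, then $\|\xi\|\le1$, and hence $\nu_k\le2KE$. In this case put $\epsilon_l=E$ for all $l$. Then (6) and (7) hold again.

Step 3. For $k<m$, passing from $w_k$ to $z_k$ through $z_{k+1}$ and $x_k$ gives

$$t_k\le2\lambda^{-1}s_{k+1}+s_k\le2Ks_{k+1}+s_k.$$

As $3K^{-1/2}\le1/2$, it follows from (5) and (6) that

$$|s|_r\le\tfrac12|s|_r+t_m+C|\epsilon|_r^{1/p}|s|_r^{1-1/p}\qquad(r=p,\infty).$$

Young's inequality gives $|s|_r\le C(t_m+|\epsilon|_r)$. With (7), this proves the first two assertions. Finally,

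$$\nu_m\le CE^{1/p}(t_m+E)^{1-1/p}\le\tfrac18t_m+CE,$$

and (5) gives the third. □

**Lemma 7** *There is $\eta_*\in(0,1)$, depending only on $X,p,q,K$, with the following property. Put $\bar z=J_{c/\mu_m}u$ and $D=\|w-\bar z\|$. If every call in $\mathcal R_m(u,w)$ has tolerance at most $\eta\le\eta_*m^{-\gamma}$, then*

$$\|g_0\|_{L^p}\le C\lambda^m(d+D),\qquad\|x_0-\bar z\|_{L^p}\le C(D+\eta d),\qquad\|x_m-\bar z\|\le\tfrac12D+C\eta d.$$

*Proof* By nonexpansiveness, $\|z_m-\bar z\|\le2\lambda^{-m}E$, so $t_m\le\lambda^mD+2E$. Lemma 6 and (4) give

$$\|x_0-\bar z\|_{L^p}\le C(D+\lambda^{-m}E),\qquad\|x_m-\bar z\|\le\tfrac14D+C\lambda^{-m}E. \tag{8}$$

Since $\|u-\bar z\|\le2d$, it follows that $\|g_m\|\le C(\lambda^m(d+D)+E)$. Next,

$$g_{k-1}=\lambda^{k-1}\big[(1-\rho)(y_k-z_k)+\rho(w_{k-1}-z_k)-(x_{k-1}-z_k)\big].$$

The first term is determined by the node at level $k$, and $g_k=\mathbb E_kg_{k-1}$. Hence $\|g_{k-1}-g_k\|_{L^p}\le4Ks_k$. Apply Lemma 1(ii), or the triangle inequality if $p=1$, and then Lemma 6. We get

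$$\|g_0\|_{L^p}\le\|g_m\|+C|s|_p\le C_1\big(\lambda^m(d+D)+m^\gamma E\big).$$

By (1), $E\le\eta\|g_0\|_{L^p}$. If $\eta_*\le1/(2C_1)$, the last term can be absorbed. This proves the first assertion, and gives $E\le2C_1\eta\lambda^m(d+D)$. Substituting in (8), and decreasing $\eta_*$ if necessary, proves the others. □

The *nested CPPA* proceeds in stages:

$$w^{(0)}=u,\qquad w^{(m)}=\mathcal R_m(u,w^{(m-1)}),\quad m\ge1. \tag{9}$$

Its output $\hat x_m$ at stage $m$ is an answer $\tilde x$ of that stage which minimizes

$$\|\tilde x-w^{(m)}\|+\frac{\|\tilde x-y\|}{m\lambda^m}, \tag{10}$$

where $y$ is the point at which the call was made. This is a span method with the constant step $c$. The first $m$ stages use $n_m\le2K^m$ calls.

**Theorem 1** *Let $X$ be of class $(p,q)$ and let $0<\alpha<1$. Choose $K\ge36$ so large that $\lambda<K^{-\alpha}$. There is $C$, depending only on $X,p,q,K,\alpha$, such that for any $u\in X$ the nested CPPA satisfies*

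$$\|\hat x_m-u\|\le Cd,\qquad\operatorname{res}(\hat x_m)\le Cn_m^{-\alpha}d,$$

*provided that*

(i) *for each $k\le m$, the tolerances in stage $k$ are at most $\eta_*k^{-\gamma}$.*

*Moreover, $(\hat x_m)$ converges strongly to $Qu$, provided that* (i) *holds for all $m$ and*

(ii) *$p>1$;*

(iii) *$\eta_n\to0$, which follows from* (i) *if $\gamma>0$.*

*Condition* (i) *holds whenever $\eta_n\le\eta_*(1+\ln n)^{-\gamma}$ for all $n\ge1$.*

*Proof* Put $\bar z_m=J_{c/\mu_m}u$ and $D_m=\|w^{(m-1)}-\bar z_m\|$. Let $\eta^{(m)}$ be the largest tolerance in stage $m$. By Lemma 7,

$$D_{m+1}\le\tfrac12D_m+C\eta^{(m)}d+\|\bar z_{m+1}-\bar z_m\|. \tag{11}$$

Since $D_1\le2d$ and the last term is at most $4d$, we have $D_m\le Cd$. The minimum of (10) is at most its expectation on the tree. By Lemma 7, it is therefore at most

$$C\big(D_m+\eta^{(m)}d+d/m\big). \tag{12}$$

Hence $\|\hat x_m-u\|\le Cd$ and $\operatorname{res}(\hat x_m)\le Cm\lambda^md\le Cn_m^{-\alpha}d$.

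Under (ii), Lemma 1(iii) gives $\bar z_m\to Qu$. Then (iii) and (11) imply $D_m\to0$, so $w^{(m)}\to Qu$. By (12), $\|\hat x_m-w^{(m)}\|\to0$.

Finally, if the $n$th call belongs to stage $k$, then $n\ge K^{k-1}$, so $1+\ln n\ge k$. □

We now show that no span method with bounded steps can tolerate errors of a larger order throughout the class.

**Theorem 2** *Let $\gamma>0$ and $X=X_{p,q}$. For $(p,q)=(1,\infty)$ we may also take $X=\ell_\infty$. Let $c>0$, $\eta\in(0,1)$, $u=0$, and let $m\ge(4L/\eta)^{1/\gamma}$ be an integer. There are a Lipschitz m-accretive operator $A$ with a unique zero $z\neq u$, and a rule for answering calls with tolerance $\eta$, such that every output $x$ of every span method with steps in $(0,c]$ satisfies*

$$\|x-z\|\ge\frac d4,\qquad\operatorname{res}(x)\ge\frac{d}{2^{m+1}L}.$$

*The operator satisfies $\|x-z\|\le2^{m+1}L\operatorname{res}(x)$ for all $x\in X$.*

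*Proof* Take $G,\tilde G,V$ from Lemma 4 and put $A=G/(2Lc)$. Since $T$ is a contraction, $A$ is Lipschitz and m-accretive. The last assertion follows from $\|Gx\|\ge2^{-m}\|x-z\|$.

Answer calls outside $V$ exactly. Consider a call at $y\in V$ with step $c'\le c$, and put $t=c'/(2Lc)$. The map $t\tilde G$ is $\frac12$-Lipschitz on $V$, so there is $\tilde x\in V$ with $\tilde x+t\tilde G\tilde x=y$. Put $e=t(G\tilde x-\tilde G\tilde x)$. Then $y+e=\tilde x+c'A\tilde x$, and Lemma 4(iii) gives

$$\|e\|\le\eta\,t\|\tilde G\tilde x\|=\eta\|\tilde x-y\|.$$

Thus $\tilde x$ is an admissible answer. By induction, all calls and outputs of a span method lie in $V$. The two lower bounds follow from Lemma 4(i) and (ii). □

In the following corollary, a guarantee is required to hold for every m-accretive operator with a zero, every starting point and all admissible answers. The tolerances are known to the method.

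**Corollary 1** *Let $\gamma>0$, let $X$ be as in Theorem 2, and let $(\eta_n)\subset(0,1)$ be nonincreasing. For span methods with steps in $(0,c]$, the following hold.*

(i) *If $p>1$, strong convergence to a zero can be guaranteed if and only if $\eta_n\to0$.*

(ii) *A uniform bound $O(n^{-\alpha})d$ on the residual after $n$ calls can be guaranteed for some $\alpha>0$ if and only if $\eta_n=O((\log n)^{-\gamma})$.*

(iii) *If $\eta_n\equiv\eta$ and the number of calls is unlimited, the best bound on $\operatorname{res}(x)/d$ that can be guaranteed is $\exp(-\Theta(\eta^{-1/\gamma}))$ as $\eta\to0$.*

(iv) *Restrict attention to operators with $\operatorname{dist}(x,S)\le\kappa\operatorname{res}(x)$ for all $x$, where $\kappa$ is large and known, and fix $0<\alpha<1$. There are $C_1,C_2>0$, independent of $\kappa$, as follows. If $\eta_n\le C_1(\log\kappa)^{-\gamma}$, then for $0<\varepsilon\le1/2$ one reaches $\operatorname{dist}(x,S)\le\varepsilon d$ in $O(\kappa^{1/\alpha}\log(1/\varepsilon))$ calls. If $\eta_n\ge C_2(\log\kappa)^{-\gamma}$, no number of calls guarantees $\operatorname{dist}(x,S)<d/4$.*

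*All the positive assertions hold in every space of class $(p,q)$.*

*Proof* (i) If $\inf\eta_n>0$, apply Theorem 2. If $\eta_n\to0$, discard calls before stage $m$ until $\eta_n\le\eta_*m^{-\gamma}$, and apply Theorem 1.

(ii) If $\eta_n=O((\log n)^{-\gamma})$, the method in (i) completes stage $m$ within $e^{Cm}$ calls. Its residual decreases geometrically in $m$, which gives a polynomial rate. Conversely, the answers of Theorem 2 for $\eta=\eta_n$ are admissible for the first $n$ calls. A polynomial rate therefore implies $\exp(-C\eta_n^{-1/\gamma})\le C'n^{-\alpha}$ for large $n$, which is the stated condition.

(iii) Apply Theorem 1 with $m=\lfloor(\eta_*/\eta)^{1/\gamma}\rfloor$, and Theorem 2 with $m=\lceil(4L/\eta)^{1/\gamma}\rceil$.

(iv) Take the least $m$ for which $C\kappa n_m^{-\alpha}\le1/2$, with $C$ from Theorem 1. Then $m=O(\log\kappa)$ and $n_m=O(\kappa^{1/\alpha})$. For small $C_1$, Theorem 1 applies and gives $\operatorname{dist}(\hat x_m,S)\le d/2$. Restart from $\hat x_m$ and repeat. For the converse, use Theorem 2 with the largest $m$ such that $2^{m+1}L\le\kappa$. □

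Under square-summable tolerances in Hilbert spaces, [7] shows that the condition $c_n\to\infty$ of [6] is unnecessary. Under a constant tolerance, the next theorem and Theorem 2 show that unbounded steps can be dispensed with throughout a class $(p,q)$ with $p>1$ exactly when $p=q=2$. We make no claim about the efficiency of the method in its proof.

**Theorem 3** *Let $X$ be uniformly convex and let $\eta_n\equiv\eta$. There is a span method whose outputs converge strongly to a point of $S$, provided that either*

(i) *$X$ is of class $(2,2)$, $\eta\le\eta_*$, and the step is a constant $c$; or*

(ii) *$\eta<1$ and the steps may tend to infinity.*

*If $X$ is also separable and calls outside the affine hull are allowed, the limit can be made the point of $S$ nearest to $u$.*

*Proof* In both cases there are known numbers $\varepsilon_m\downarrow0$ and span routines which, from any point $v$, produce a point $P_m(v)$ with

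$$\|P_m(v)-v\|\le C\operatorname{dist}(v,S),\qquad\operatorname{res}(P_m(v))\le\varepsilon_m\operatorname{dist}(v,S). \tag{13}$$

In case (i), this is Theorem 1 with $\gamma=0$. In case (ii), make one call at $v$ with step $mc$. Then $\|\tilde x-v\|\le\eta\|\tilde x-v\|+2\operatorname{dist}(v,S)$ and $\operatorname{res}(\tilde x)\le2\|\tilde x-v\|/m$.

Define outputs $v_m$ recursively. Let $U_m$ be the finite set of convex combinations of $u,v_1,\dots,v_{m-1}$ whose coefficients are multiples of $1/m!$. Among the points $P_m(v)$, $v\in U_m$, let $v_m$ be one nearest to $u$.

Since $u\in U_m$, we have $\|v_m-u\|\le Cd$. The sets $U_m$ increase, and their union is dense in the bounded set $W=\overline{\operatorname{conv}}\{u,v_1,v_2,\dots\}$. By (13), $\|v_m-J_cv_m\|\to0$. In a uniformly convex space, $I-J_c$ is demiclosed and $S$ is closed and convex [24]. Hence every weak cluster point of $(v_m)$ lies in $S\cap W$, which is therefore nonempty. Let $z$ be its point nearest to $u$.

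For $v\in\bigcup U_m$, (13) gives

$$\limsup_m\|v_m-u\|\le\|v-u\|+C\operatorname{dist}(v,S).$$

Letting $v\to z$, we obtain $\limsup_m\|v_m-u\|\le\|z-u\|$. So $z$ is the only weak cluster point, and $\|v_m-u\|\to\|z-u\|$. Uniform convexity yields $v_m\to z$.

If $X$ is separable, fix a dense sequence. Let $U_m$ consist instead of $u$ and those of its first $m$ terms that lie within $\varepsilon_m^{-1/2}$ of $u$. Then $\operatorname{res}(v_m)\le\varepsilon_m(d+\varepsilon_m^{-1/2})\to0$, and the same argument applies with $W=X$. □

**Remark** Some restriction on the method is necessary in Theorem 2, since in a separable space one can make calls along a dense sequence. Our lower bounds are attained in $X_{p,q}$ and in $\ell_\infty$. For $L^r$ with its usual norm, $1<r<\infty$ and $r\neq2$, Theorem 1 allows tolerances of order $(\log n)^{-|1/2-1/r|}$, and we do not know whether this is optimal for that particular space.
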